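# Consensus-Optimal Design of Meshed Power Grids Is Polynomially Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the consensus objective, the squared $\mathcal H_2$ norm of a uniformly damped grid is proportional to its Kirchhoff index. Choosing $N-1+c$ lines from a given candidate set to minimize this index has an approximation scheme for radial grids ($c=0$), and a constant-factor approximation when $c=\Omega(N)$. This paper asks how the best polynomial-time ratio depends on the number of loops $c$ between these extremes. Assuming P ≠ NP, we prove three lower bounds, all with equal line susceptances. One loop rules out an approximation scheme. For large fixed $c$, the best ratio is $\Omega(c^{1/3}/\log^{5/3}c)$, against an upper bound of $2(c+1)$. For $c=\lfloor N^\gamma\rfloor$ with any fixed $0<\gamma<1$, it is at least a fixed power of $N$. When $c$ is part of the input, the ratio $N^{1/9-\varepsilon}$ is NP-hard to achieve, as is $N^{1/7-\varepsilon}$ if two susceptance values are allowed.

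## I. Introduction

The lines in service in a power grid determine how ambient disturbances spread among its buses. Deka, Nagarajan and Backhaus [1] expressed this dependence as a weighted sum of effective inverse susceptances, and posed the problem of choosing a prescribed number of lines to minimize it. For the consensus objective, their shortest-path tree is within a factor two of the best radial grid. They design meshed grids by adding lines greedily to that tree, without a guarantee. In their eight-bus experiment, the gap to the optimum is about 0.02% for the tree, but 7%, 19% and 25% with one, two and three loops. This suggests a question: *must every efficient method deteriorate as loops are added, and how quickly?*

Both ends of the range are well understood. The radial problem has a polynomial-time approximation scheme [2]. With a sufficiently large linear number of lines, algorithms for A-optimal design give a constant ratio [3], [4]. Exact integer programs are given in [5]. The closest work is that of Li and Zhou [6] on this selection problem with small budgets, which we know only through its description in [7].

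Several neighboring problems have also been studied. Optimal augmentation of a given graph is NP-hard [8], and greedy augmentation can have unbounded ratio [7]. Bicriteria guarantees exist when any unit line may be added [9]. Inapproximability results are known for a single pair of nodes with line costs [10], for experimental design with general vectors [3], [11], and for radial loss minimization [12]. We know of no published result that excludes even an approximation scheme for the consensus problem of [1].

In this paper, we show that the deterioration is polynomial unless P = NP. The best ratio is $c^{\Theta(1)}$ for a large fixed number $c$ of loops. It is $N^{\Theta(1)}$ at every budget $c=\lfloor N^\gamma\rfloor$ with fixed $0<\gamma<1$. The lower bounds also hold for the ranked consensus objective of [1], which contains consensus as a special case.

Our local gadgets adapt standard reductions for two disjoint paths [13] and two disjoint connected subgraphs [14]. Repeating a gadget to obtain a polynomial gap also follows [13], and simulating node weights by leaves is a common device (see [12]). The new ingredient is the global arrangement. For a satisfiable formula, a hierarchy of long parallel paths serves almost all buses with few loops. For an unsatisfiable formula, a long path must repeatedly either close a loop or strand buses.

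The paper proceeds as follows. Section II states the problem, and Section III relates the cost to the number of loops. Section IV constructs the candidate grids. Sections V and VI treat growing and fixed numbers of loops, and Section VII concludes. Each numbered statement is proved by the derivation preceding it.

## II. Mathematical Formulation

The candidate lines form a simple connected graph on $N$ nodes. Line $e$ has susceptance $b_e>0$, and we call $1/b_e$ its *length*. A *design* $H$ is a connected spanning subgraph. It has $c$ *loops* if it has $N-1+c$ lines. If $L_b$ is its weighted Laplacian, the effective inverse susceptance (effective resistance) between $i$ and $j$ is
$$R_H(i,j)=L_b^+(i,i)+L_b^+(j,j)-2L_b^+(i,j).$$

With damping $d$ at every node and no weight on frequencies, the squared $\mathcal H_2$ norm is $\mathrm{Tr}(L_wL_b^+)/2d$, where $L_w$ is the Laplacian of the objective weights [1]. For the consensus weights $w_{ij}=1$, this trace is the Kirchhoff index
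$$\mathrm{Kf}(H)=\sum_{i<j}R_H(i,j).$$

**Consensus Design Problem:** Given a candidate graph with at least $c$ loops, find a design with $c$ loops that minimizes $\mathrm{Kf}$.

We write $\mathrm{OPT}_c$ for the minimum and use the following standard facts [15].

1. $R$ is a metric, and it does not increase when lines are added or nodes are identified. In particular, allowing *at most* $c$ loops gives the same optimum.
2. If $p$ edge-disjoint paths of length at most $x$ join $u$ to $v$, then $R(u,v)\le x/p$.
3. (Nash-Williams.) If pairwise disjoint edge sets $\Pi_1,\dots,\Pi_p$ each separate $u$ from $v$, and $b(\Pi)$ denotes total susceptance, then
$$R(u,v)\ge\sum_i\frac1{b(\Pi_i)}\ge\frac{p^2}{\sum_i b(\Pi_i)}.\tag{1}$$

## III. Effect of Loops on the Cost

### A. Removing loops

We first record upper bounds for comparison. They follow from the known greedy removal argument [16], and we claim no novelty for them.

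Let $H$ have $j\ge1$ loops, and let $a_e$ be the signed incidence vector of line $e$. Put
$$p_e=1-b_ea_e^TL_b^+a_e,\qquad g_e=b_ea_e^TL_b^+L_wL_b^+a_e.$$
These numbers are nonnegative, with $\sum_e p_e=j$ and $\sum_e g_e=\mathrm{Kf}(H)$. A line with $p_e>0$ is not a bridge, and by the Sherman–Morrison formula its removal raises the cost by $g_e/p_e$. Some removal therefore multiplies the cost by at most $(j+1)/j$. Hence passing from $c'$ loops to $c<c'$ loses a factor of at most $(c'+1)/(c+1)$.

In particular $\mathrm{OPT}_0\le(c+1)\mathrm{OPT}_c$, while the algorithm of [1] returns a design of cost at most $2\,\mathrm{OPT}_0$.

Next, A-optimal design without repetitions has a constant-factor approximation when the budget is at least a constant $C$ times the dimension [3]. Our problem is a special case, of dimension $N-1$ [4]. Run that algorithm with $\max(N-1+c,CN)$ lines, or take all candidates if there are fewer, and then remove lines as above. We obtain the following.

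**Lemma III.1.** *For consensus, the tree-then-greedy algorithm of [1] has ratio at most $2(c+1)$. The ratio $O(1+N/(c+1))$ is also achievable in polynomial time. The better of the two is $O(\sqrt N)$.*

### B. Networks with few loops

Let $\Gamma$ be a connected multigraph without self-loops, with at most $c$ loops ($c\ge1$) and with all lengths at least 1. Fix distinct nodes $s,t$. Repeatedly delete nodes of degree one other than $s$ and $t$, and call what remains the *core*. This does not change $R$ between core nodes.

For a core node put $\mathrm{ex}(v)=\max(\deg v-2,0)$, using its degree in the core. For other nodes put $\mathrm{ex}(v)=0$. In the core, $\sum_v(\deg v-2)\le2c-2$, and only $s,t$ can have degree one. Thus $\sum_v\mathrm{ex}(v)\le2c$.

Every $v\ne s$ satisfies $R(v,s)\ge1/(2+\mathrm{ex}(v))$. For a core node, apply (1) to its incident core edges. Any other node is separated from $s$ by a bridge. Cauchy–Schwarz then gives (b) below.

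Finally, let $B$ consist of $s$, $t$ and the nodes with $\mathrm{ex}>0$. Their core degrees sum to at most $6c+4\le10c$, and all other core nodes have degree two. For an integer $y\ge1$, at most $10cy$ core nodes are therefore fewer than $y$ edges from $B$. Identifying the nodes of $B$ shows that every other core node has $R(v,s)\ge y/2$. Taking $y=\lfloor|A|/(20c)\rfloor$ gives (c).

**Lemma III.2.** *For $\Gamma$ as above:*

*(a) $\sum_v\mathrm{ex}(v)\le2c$.*

*(b) Every node set $A$ with $s\notin A$ satisfies $\sum_{v\in A}R(v,s)\ge|A|^2/(2|A|+2c)$.*

*(c) Every set $A$ of at least $20c$ core nodes satisfies $\sum_{v\in A}R(v,s)\ge|A|^2/(160c)$.*

## IV. Candidate Grid Construction

Let $\varphi$ be a 3-CNF formula with $m$ clauses and $n\le3m$ variables. By repeating all clauses, we may assume that $m$ is large. Certain lines will be called *short*, and these all have the same length $\eta<1$. Implied constants are absolute unless stated otherwise.

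### A. Tracks and cells

A *track* has nodes $p_0,\dots,p_n$, where $p_0$ is its *entry* and $p_n$ its *exit*. Two internally disjoint paths join $p_{i-1}$ to $p_i$. They are the *branches* of the literals $x_i$ and $\neg x_i$. The interior of the branch of a literal $\ell$ consists of one dummy node and one *contact* $(C,\ell)$ for each clause $C$ containing $\ell$. A track has $O(m)$ nodes and lines.

Tracks are grouped into *cells*, each attached to a node called its *hub*. We use two kinds.

**Series cell:** Take $D$ tracks whose lines have length 1, and *junctions* $y_0,\dots,y_{mD}$. Here $y_0$ is the cell's only *terminal*, and $y_{mD}$ is the hub. List the $mD$ pairs (track, clause) in any order. For the $r$-th pair, join every contact of that clause on that track to both $y_{r-1}$ and $y_r$ by short lines.

**Parallel cell:** Take one track made of short lines, and join each contact to the hub by a short line. For each clause $C$ add a *terminal* $z_C$, joined to the contacts of $C$ by *taps* of length $\tau\ge1$.

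Suppose a satisfying assignment is given. The *false route* of a track runs from entry to exit along the branches of the false literals. Each terminal has a *feeder*: a path to the hub that uses no track lines and only contacts of true literals. Its length is $2mD\eta$ in a series cell and $\tau+\eta$ in a parallel cell. Feeders avoid all false routes and meet one another only at the hub.

### B. The layered grid

For positive integers $L\ge6$, $q$ and $S$, put
$$M=S2^L,\qquad K=q2^L.$$
The grid has layers $0,\dots,M-1$. Layer $j$ consists of cells with a common hub $h_j$ and with $K$ tracks in total. Add the following *links*, each of length 1:

- a link from $h_j$ to every entry and every exit of layer $j$;
- a link from $h_j$ to $h_{j+1}$;
- a perfect matching from the exits of layer $j$ to the entries of layer $j+1$.

The matchings arrange the tracks into $K$ disjoint *corridors*, each crossing all layers. We use two parameter settings, where $Y$ will measure the cost in the satisfiable case.

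| Grid | Cells | $S$ | $q$ | $\eta$ | $Y$ |
|---|---|---|---|---|---|
| Series | series, with $D=1$, or $D=\sqrt M$ and $L$ even | $1$ | $M^2/D$ | $M^{-2}$ | $mL/q$ |
| Parallel | parallel, with $\tau=K$ | $2^L$ | $1$ | $1/m$ | $KL$ |

Each track closes a loop with its two hub links. The candidate graph thus has at least $MK\ge4KL$ loops, so all budgets used below are feasible.

**Equal susceptances:** Every length $x$ is an integer multiple of $\eta$. In the *subdivided* version, we replace each line by a path of $x/\eta$ lines of length $\eta$. A design omits at most one line from each such path, and the incomplete paths are pendant. The complete paths form a design of the original graph, with the same number of loops and the same $R$ between original nodes. Lower bounds on these values need therefore only be proved before subdivision.

**Leaves:** Put $s=h_0$ and $t=h_{M-1}$. Let $T$ be the number of terminals, and let $n_0$ be the number of nodes so far, including any subdivision nodes. Choose an integer $W$ with
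$$TW\ge mKn_0.\tag{2}$$
Using short lines, attach $W$ leaves to each terminal and $TW$ leaves to each of $s,t$. Then $3TW\le N\le4TW$. Counting only pairs formed by a leaf of $s$ and a leaf of another node, every design satisfies
$$\mathrm{Kf}(H)\ge(TW)^2\,\Phi(H),\qquad \Phi(H):=R_H(s,t)+\frac1T\sum_{z\text{ terminal}}R_H(z,s).\tag{3}$$

**Islands:** Given a design $H$ of the unsubdivided graph, an *island* is a component of the spanning subgraph formed by its short lines. Counting leaves with their neighbors, each island lies in one layer, and an island without a hub lies in one cell. Contract the islands and discard self-loops to obtain $\Gamma$. This multigraph has no more loops than $H$, all its lengths are at least 1, and $R_H\ge R_\Gamma$. Its core is taken with respect to the islands of $s$ and $t$.

### C. A good design for satisfiable formulas

Suppose $\varphi$ is satisfiable. For each $i=0,\dots,L-1$, reserve a separate set of $q2^i$ corridors. Fewer than $K$ are needed.

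For $1\le a<2^L$, let $2^i$ be the largest power of two dividing $a$. Join $h_{(a-2^i)S}$ to $h_{aS}$ by a *bundle* of $q2^i$ paths, one in each corridor reserved for $i$. Each path starts and ends with a hub link and takes false routes through the intermediate layers.

For fixed $i$, the intervals $[a-2^i,a]$ are disjoint, so all these paths are internally disjoint. The rule $a\mapsto a-2^i$, familiar from Fenwick trees [17], defines a tree of depth $L$ rooted at 0. The number of loops created is therefore less than
$$\sum_{i=0}^{L-1}2^{L-i-1}\cdot q2^i\le KL.$$

A path in a bundle has length $O(2^im)$ in the series grid and $O(2^iS)$ in the parallel grid. In both cases $R=O(Y/L)$ between the ends of the bundle. Hence $R(h_{aS},s)=O(Y)$ for every $a$.

Now add the hub paths $h_{aS},h_{aS+1},\dots,h_{aS+S-1}$ for $0\le a<2^L$, and add all feeders. These have length $O(Y)$ and create no loops. Attach the remaining nodes by a shortest-path forest grown from the part already built.

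Every hub, terminal and leaf now has $R(v,s)=O(Y)$. Every other node lies within distance $O(Mm)$ of a hub, and $Y\le Mm$. By (2), these other nodes contribute
$$O(n_0Mm)=O(TW\cdot M/K)$$
to $\sum_vR(v,s)$, and $M/K=S/q\le Y$. The triangle inequality gives $\mathrm{Kf}\le N\sum_vR(v,s)$, so we have proved the following.

**Lemma IV.1.** *If $\varphi$ is satisfiable, then either grid, with any matchings and with or without subdivision, has a design with at most $KL$ loops such that $\sum_vR(v,s)=O(NY)$ and $\mathrm{Kf}=O(N^2Y)$.*

## V. Meshed Networks with a Growing Number of Loops

This section uses the series grid, where $K=qM$ and $T=MK/D$.

**Choice of matchings:** Call the matchings *sparse* if any $8q$ cells of one layer and any $8q$ cells of the next are joined by at most $100qL$ matching links. For $D=1$ this always holds.

For $D=\sqrt M$, use one uniformly random matching between all consecutive layers. Each layer has $M^2\ge8q$ cells, so there are at most $2^{32qL}$ pairs of sets to consider. With $y=100qL$, a fixed pair is joined by at least $y$ links with probability at most
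$$\binom{8qD}{y}\Big(\frac{8qD}{K}\Big)^y\le\Big(\frac{64eq}{y}\Big)^y\le2^{-y}.$$
The matchings are thus sparse with probability at least $1-2^{-68qL}$.

**Intact cells:** Assume that the matchings are sparse, that $\varphi$ is unsatisfiable, and that $H$ has at most $4KL$ loops. Call a cell *intact* if its terminal lies in the island of its hub, and *broken* otherwise.

In an intact cell, the hub's island contains every junction. On each track, it also contains a contact of every clause. Since $\varphi$ is unsatisfiable, two of these contacts belong to complementary literals. The island therefore meets both branches of some variable on each track.

Once the hub's island is deleted, the tracks of an intact cell have no lines between them, and each entry is separated from its exit within the cell. A matching link into an intact cell then leads to a dead end.

**Many broken cells:** Suppose at least $K$ cells are broken. Their terminals lie in distinct islands, none containing $s$. Lemma III.2(b) gives
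$$\Phi(H)\ge\frac{D}{MK}\cdot\frac{K^2}{2K+8KL}=\Omega\Big(\frac D{ML}\Big)=\Omega\Big(\frac M{qL}\Big).$$

**Few broken cells:** Suppose fewer than $K=qM$ cells are broken. Among the $M/4$ indices $j$ divisible by four, at least $M/8$ have at most $8q$ broken cells in layers $j$ and $j+1$ together. For each such $j$, let $\Pi_j$ consist of the core edges that

- meet the island of $h_j$ or of $h_{j+1}$, or
- are matching links between broken cells of these two layers.

A simple $s$–$t$ path in the core that avoids both hub islands lifts to such a path in $H$. It must use a matching link between layers $j$ and $j+1$. It cannot enter a dead end, so this link joins two broken cells. Thus $\Pi_j$ separates $s$ from $t$ in the core.

These sets are pairwise disjoint, and
$$b(\Pi_j)\le100qL+4+\mathrm{ex}(h_j)+\mathrm{ex}(h_{j+1}),$$
where each hub stands for its island. By Lemma III.2(a), their total susceptance is $O(KL)$. Inequality (1) gives $R_H(s,t)=\Omega(M^2/(KL))=\Omega(M/(qL))$. The two cases establish the following.

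**Lemma V.1.** *If $\varphi$ is unsatisfiable and the matchings are sparse, every design of the series grid with at most $4KL$ loops has $\Phi=\Omega(M/(qL))$.*

**Approximation gap:** Set $c=KL$. By (3) and Lemmas IV.1 and V.1, the bounds on the optimum in the two cases differ by a factor
$$\Omega\big(M/(mL^2)\big).\tag{4}$$
Choose the least $W$ satisfying (2), so that $N=O(mKn_0)$. We have $n_0=O(mMK)$ before subdivision and $n_0=O(mM^3K)$ after it. This gives the following sizes.

| $D$ | $c$ | $N$, two susceptance values | $N$, equal susceptances |
|---|---|---|---|
| $1$ | $M^3L$ | $O(m^2M^7)$ | $O(m^2M^9)$ |
| $\sqrt M$ | $M^{5/2}L$ | $O(m^2M^6)$ | $O(m^2M^8)$ |

For a small constant $\theta>0$, take the least admissible $M\ge m^{1/\theta}$. The instance has polynomial size, and (4) is $\Omega(M^{1-2\theta})$.

For $D=1$ the reduction is deterministic. For $D=\sqrt M$ it can fail only on unsatisfiable formulas. An algorithm beating the gap would then put 3-SAT in coRP, which implies NP = ZPP.

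**Theorem V.2.** *Let $\varepsilon>0$, and let $c\ge1$ be part of the input. The Consensus Design Problem is NP-hard to approximate within $N^{1/9-\varepsilon}$ with equal susceptances, and within $N^{1/7-\varepsilon}$ with two susceptance values.*

*Unless NP = ZPP, no polynomial-time algorithm achieves the respective ratios $N^{1/8-\varepsilon}$ and $N^{1/6-\varepsilon}$, and none achieves $O(c^{2/5-\varepsilon})$ even with equal susceptances.*

**Other budgets:** Fix $0<\gamma<1$. Use the subdivided grid with $D=1$ and the least admissible $M\ge m^3$, and put $c_0=KL$. Increase $W$ until the number of nodes $N_0$ satisfies $N_0^\gamma\ge c_0$.

Identify the nodes $s$ of $J$ copies of this grid, obtaining $N_J=J(N_0-1)+1$ nodes. Choose the largest $J$ with $N_J^\gamma\ge Jc_0$. Since $\gamma<1$, this $J$ exists, and $N=N_J$ is at most a power of $M$ depending only on $\gamma$. Maximality gives
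$$Jc_0\le\lfloor N^\gamma\rfloor\le(J+1)c_0\le2Jc_0.$$

Take $c=\lfloor N^\gamma\rfloor$. If $\varphi$ is satisfiable, applying Lemma IV.1 in every copy gives $\mathrm{Kf}=O(N^2Y)$. Otherwise, any design restricts to designs $H_1,\dots,H_J$ of the copies, and at least half of these have at most $4c_0$ loops. Counting pairs of leaves as in (3),
$$\mathrm{Kf}\ge J(TW)^2\sum_i\Phi(H_i)=\Omega\big(N^2M/(qL)\big).$$
The gap (4) persists, and it exceeds $M^{1/2}$ for large $m$.

**Theorem V.3.** *For every fixed $0<\gamma<1$ there is $\delta>0$ such that the Consensus Design Problem with equal susceptances and $c=\lfloor N^\gamma\rfloor$ is NP-hard to approximate within $N^\delta$.*

By Lemma III.1, the ratio is constant at $\gamma=0$ and at $\gamma=1$, so this range cannot be enlarged unless P = NP.

## VI. Meshed Networks with a Fixed Number of Loops

The factor $m$ lost in (4) makes that bound useless for fixed $c$. Parallel cells avoid this loss when combined with the PCP theorem [18]. That theorem gives $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from *far* ones, in which every assignment violates at least $\varepsilon_0m$ clauses.

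Call an island *crossing* if it contains the entry and exit of a parallel cell but not its hub. Such an island $I$ lies within the track and contains a whole branch of every variable. Choose one such branch per variable and make its literal false. If $\varphi$ is far, at least $\varepsilon_0m$ clauses are violated, and all their contacts lie in $I$. Therefore
$$\text{at least }\varepsilon_0m\text{ terminals of the cell have }I\text{ as their only neighbor in }\Gamma.\tag{5}$$

### A. Many loops

Use the parallel grid, where $M=K^2$ and $T=mMK$. Let $\varphi$ be far, and let $H$ have at most $4KL$ loops. Let $U$ be the number of crossing islands in the core, and put $U_0=MK^{2/3}L^{1/3}$. Since $L\ge6$, we have $U_0\ge80KL$.

If $U\ge U_0$, then (5) and Lemma III.2(c) give
$$\Phi(H)\ge\frac{\varepsilon_0}{MK}\cdot\frac{U_0^2}{640KL}=\Omega\big(K^{4/3}L^{-1/3}\big).$$

Suppose instead that $U<U_0$. For each odd $j\le M-3$, let $\Pi_j$ consist of

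- the core edges at the island of $h_j$;
- the core edges at the crossing islands of layer $j$;
- the core taps at islands containing entries of layer $j$.

Consider a simple $s$–$t$ path in the core that avoids the island of $h_j$. It first reaches layer $j$ at an island containing an entry. Either that island is crossing, or the next edge is a tap. Thus $\Pi_j$ separates $s$ from $t$.

The sets $\Pi_j$ are pairwise disjoint. Each layer has $K$ entries, and each tap has susceptance $1/K$. Hence
$$b(\Pi_j)\le4+2U_j+2X_j,$$
where $U_j$ counts the crossing core islands of layer $j$ and $X_j$ is the sum of $\mathrm{ex}$ over that layer. The total is $O(M+U+KL)=O(U_0)$. By (1),
$$\Phi(H)\ge R_H(s,t)=\Omega(M^2/U_0)=\Omega\big(K^{4/3}L^{-1/3}\big).$$

Comparison with $Y=KL$ in Lemma IV.1 gives a gap of $\Omega(K^{1/3}/L^{4/3})$. Given a large $c$, choose the largest $L$ with $2^LL\le c$. Then $KL\le c\le4KL$, and the subdivided instance has size polynomial in $m$ and $c$.

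**Theorem VI.1.** *There is an absolute constant $\kappa>0$ such that, for every sufficiently large fixed $c$, the Consensus Design Problem with $c$ loops and equal susceptances is NP-hard to approximate within $\kappa\,c^{1/3}/(\log c)^{5/3}$.*

### B. One loop

Take a single parallel cell with hub $h$, with $\tau=1$ and $\eta=m^{-2}$. Add nodes $s,t$ and four links: $sh$ and $ht$ of length 1, and links of length 2 from $s$ to the entry and from the exit to $t$. Using short lines, attach $W=m^3$ leaves to each terminal and $30mW$ leaves to each of $s,t$. Subdivide as before.

Counting pairs of leaves gives $\mathrm{Kf}\ge(30mW)^2\Psi$, where, with sums over terminals,
$$\Psi=R(s,t)+\frac1{30m}\sum_z\big(R(z,s)+R(z,t)\big)+\frac1{(30m)^2}\sum_{z<z'}R(z,z').$$
Put
$$\Psi_0=\frac43+\frac{11}{90}+\frac{m-1}{900m}<1.46.$$

If $\varphi$ is satisfiable, take the four links, the false route and the feeders, and complete them by a shortest-path forest. This design has one loop. If the cell's short lines had length zero, we would have
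$$R(s,t)=\tfrac43,\qquad R(z,s)=R(z,t)=\tfrac{11}6,\qquad R(z,z')=2,$$
so that $\Psi=\Psi_0$. Their actual lengths, and those of the leaf lines, add $O(m\eta)$ to each value. Only $O(m^3)$ of the $\Theta(m^4)$ nodes are not attached leaves, and all distances are $O(1)$. Hence $\mathrm{Kf}\le(30mW)^2(\Psi_0+O(1/m))$.

Now let $\varphi$ be far, and consider any design with one loop. Its contraction $\Gamma$ has at most one cycle.

If $s$ lies on no cycle, a bridge at $s$ separates it from $t$. The edges at $t$ form a second cut, of susceptance at most $3/2$, so $R(s,t)\ge5/3$. The same holds if $t$ lies on no cycle.

Otherwise all four links lie on the cycle, and one arc of it is $s,h,t$. If the other arc uses a tap, it uses at least two. Its length is then at least 6, and $R(s,t)\ge3/2$.

In the remaining case, the cycle is $s,h,t,I$ for a crossing island $I$. In $\Gamma$,
$$R(s,t)=\tfrac43,\qquad R(h,s)=R(h,t)=\tfrac56,\qquad R(I,s)=R(I,t)=\tfrac43.$$
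All taps are bridges, so $R(z,z')\ge2$ and $R(z,s)+R(z,t)\ge11/3$ for all terminals. By (5), the latter sum is at least $14/3$ for at least $\varepsilon_0m$ terminals.

In every case $\Psi\ge\min(3/2,\ \Psi_0+\varepsilon_0/30)$, which gives a constant gap for large $m$.

**Theorem VI.2.** *There is $\delta>0$ such that the Consensus Design Problem with one loop and equal susceptances is NP-hard to approximate within $1+\delta$.*

## VII. Conclusions and Future Work

Unless P = NP, the guarantees available for radial consensus design do not extend to meshed grids with arbitrary candidate sets. One loop removes the approximation scheme, and the best ratio then grows polynomially with the number of loops. Polynomial hardness holds at every budget $\lfloor N^\gamma\rfloor$ with $0<\gamma<1$. In the worst case, a loss that grows with the number of loops, as observed in [1], is thus unavoidable for any efficient method.

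The exact exponents remain open. Under P ≠ NP, the exponent of $c$ lies between $1/3$ and $1$, and for general susceptances the exponent of $N$ lies between $1/7$ and $1/2$. Our constructions also use hubs of large degree and do not preserve planarity. It would be useful to know whether planar or bounded-degree candidate sets admit better guarantees.

## References

[1] D. Deka, H. Nagarajan and S. Backhaus, "Optimal topology design for disturbance minimization in power grids," arXiv:1703.00558, 2017.

[2] B. Y. Wu, G. Lancia, V. Bafna, K.-M. Chao, R. Ravi and C. Y. Tang, "A polynomial-time approximation scheme for minimum routing cost spanning trees," *SIAM J. Comput.*, vol. 29, 1999.

[3] A. Nikolov, M. Singh and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," arXiv:1802.08318.

[4] L. C. Lau and H. Zhou, "A spectral approach to network design," arXiv:2003.07810.

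[5] S. Bhela, D. Deka, H. Nagarajan and V. Kekatos, "Designing power grid topologies for minimizing network disturbances: An exact MILP formulation," arXiv:1903.08354.

[6] Li and Zhou, "Approximating total effective resistance minimization with small budget," as cited in [7].

[7] N. Balic, "Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation," arXiv:2612.14559.

[8] R. E. Kooij and M. A. Achterberg, "Minimizing the effective graph resistance by adding links is NP-hard," arXiv:2302.12628.

[9] P. Yalamanchili and A. Bhaskara, "Graph augmentation for minimizing effective resistances using column subset selection," arXiv:2612.12105.

[10] P. H. Chan, L. C. Lau, A. Schild, S. C. Wong and H. Zhou, "Network design for s-t effective resistance," arXiv:1904.03219.

[11] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468.

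[12] C. Wallisch, A. Benigni, C. Hartmann and L. Kellerhals, "Approximability of electrical distribution network reconfiguration for general graphs," arXiv:2607.07600.

[13] V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd and M. Yannakakis, "Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems," *J. Comput. Syst. Sci.*, vol. 67, 2003.

[14] P. van 't Hof, D. Paulusma and G. J. Woeginger, "Partitioning graphs into connected parts," *Theoret. Comput. Sci.*, vol. 410, 2009.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[16] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[17] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Softw. Pract. Exper.*, vol. 24, 1994.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.
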